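\documentclass[leqno,12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title[A multiplier-free error estimate]{A multiplier-free proof of the finite element error estimate for state constrained distributed control in the energy space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}\hspace*{10pt} We give a short proof of the error estimate of Gong and Tan for linear finite elements applied to an elliptic distributed control problem with $H^{-1}(\Omega)$ regularization and a pointwise upper bound on the state. One truncated test function bounds the error in terms of approximation errors and the data, so nothing has to be known about the Lagrange multiplier. We consider shape regular meshes of a Lipschitz polygon or polyhedron, a target in $L^2(\Omega)$, and a nodally interpolated bound in $H^2(\Omega)$ that is nonnegative on the boundary. If the optimal and the uncontrolled states lie in $H^{1+\beta}(\Omega)$, $0<\beta\le1$, the $H^1(\Omega)$ error of the state is $O(h^\beta)$. This contains both orders obtained by Gong and Tan, namely $h^{\beta/2}$ for $\beta<1$ and $h$ for $\beta=1$.

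{\bf Keywords:}\hspace*{10pt} distributed control, state constraints, energy regularization, obstacle problem, finite element, a priori error estimate

{\bf Subject Classification:} 49J20, 65K15, 65N15, 65N30.

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron, and put $\Gamma=\partial\Omega$. Given $\alpha>0$, a target $y_d$, a source $f$ and a bound $y_b$, we study the problem
\begin{equation}\label{OCP}
\begin{gathered}
\min_{u\in H^{-1}(\Omega)}\ \frac12\|y-y_d\|_{0,\Omega}^2+\frac\alpha2\|u\|_{H^{-1}(\Omega)}^2\\
\text{subject to}\quad -\Delta y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad y\le y_b\ \text{ in }\Omega.
\end{gathered}
\end{equation}
The state splits as $y=y_u+y_f$ into the parts generated by $u$ and by $f$. Gong and Tan \cite{GongTan} rewrote \eqref{OCP} as a second order variational inequality and approximated $y$ by a piecewise linear function $y_h$. For a positive $y_b\in H^2(\Omega)$, their main theorem \cite[Theorem 4.1]{GongTan} states that
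\begin{align}
\|y-y_h\|_{1,\Omega}&\le C_*h^{\beta/2}(\|y\|_{1+\beta,\Omega}+\|y_b\|_{2,\Omega})&&\text{if }y_u,y_f\in H^{1+\beta}(\Omega),\ 0<\beta\le 1,\label{GT1}\\
\|y-y_h\|_{1,\Omega}&\le C_*h\,(\|y\|_{2,\Omega}+\|y_b\|_{2,\Omega})&&\text{if }y_u,y_f\in H^{2}(\Omega).\label{GT2}
\end{align}
The constant $C_*$ is independent of $h$. It depends on the data, and Remark \ref{rem:constant} shows that this cannot be avoided.

The standard proofs of such estimates work with the Lagrange multiplier $\mu$, that is, with the residual of the unknown solution. Falk \cite{Falk} uses $\mu\in L^2(\Omega)$. Brezzi, Hager and Raviart \cite{BHR} also use the sign of $\mu$ and the complementarity relation; a concise version is \cite[Theorem 2.11]{NOS}. For problem \eqref{OCP}, the first route is taken in \cite{GLS} with $\alpha=h^2$, and the second in \cite{GongTan}. When $y\notin H^2(\Omega)$, the regularity of $\mu$ is a separate question. In \cite{GongTan} only $\mu\in H^{-1}(\Omega)$ is used in that case, which halves the order. For $f\in L^2(\Omega)$ one can recover $\mu\in L^2(\Omega)$ from the Lewy--Stampacchia inequality; see \cite{AAP}, which proves fractional orders for Crouzeix--Raviart elements when $\mu\in L^2(\Omega)$. Another possibility is to use one-sided approximations in the sense of Mosco and Strang \cite{MoscoStrang}, but the work then lies in constructing them.

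In this paper we replace the residual of the solution by the residual of the obstacle $y_b$, which is given by the data. For an admissible discrete function $v_h$ we test the continuous inequality with
\[
\min\{\,y+y_h-v_h,\ y_b\,\}.
\]
A computation of a few lines then gives an error inequality that needs no regularity beyond $H^1(\Omega)$ (Lemma \ref{lem:basic}). The smoothness of $y$ enters only through its approximation error, as in C\'ea's lemma. No multiplier, complementarity relation, active set or regularity theorem is used, and the errors in $y_u$ and $y_f$ are not estimated separately. For $f\in L^2(\Omega)$ and $1+\beta>d/2$, inserting the Lagrange interpolant of $y$ finishes the proof.

For $\beta=1$ the classical proofs are also short, and our gain is in what must be known beforehand. For $\beta<1$ the same lines give the order $h^\beta$, which \cite[Remark 4.2]{GongTan} obtains only under a further hypothesis on $\mu$. Two short supplements complete the range of \eqref{GT1}. One treats $f\notin L^2(\Omega)$. The other treats $d=3$, $\beta\le1/2$, where the Lagrange interpolant used in \cite{GongTan} is not defined on $H^{1+\beta}(\Omega)$.

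The ingredients have precedents. Truncation at the obstacle is used by Falk \cite{Falk}, who truncates the discrete solution. Shifting the exact solution by a discrete error is familiar from arguments with one-sided approximations, where no truncation is needed (cf.\ \cite{ChristofHaubner,MoscoStrang}). The identity \eqref{trunc} below is used by Tran, Schaeffer, Feldman and Osher \cite[proof of Theorem 3.1]{TSFO} to show that an $L^1$ penalty is exact. Averaging over balls centred at the nodes, as in Lemma \ref{lem:approx}, is the idea of Chen and Nochetto \cite{ChenNochetto}. Our contribution is to combine the first three ideas in Lemma \ref{lem:basic}.

Section 2 writes the control problem as an obstacle problem for the full state. Section 3 does the same for the discrete problem and proves the error estimate. Section 4 contains closing comments.

We write $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$ for the norm and seminorm of the Sobolev--Slobodeckij space $H^s(D)$, $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product, and $v^+=\max\{v,0\}$. Constants denoted by $C$ depend only on $\Omega$, $\alpha$, $\beta$ and the shape regularity of the meshes.

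\section{Reformulation of the distributed control problem}

Throughout the paper we assume that
\begin{equation}\label{data}
y_d\in L^2(\Omega),\qquad f\in H^{-1}(\Omega),\qquad y_b\in H^2(\Omega),\qquad y_b\ge0\ \text{ on }\Gamma.
\end{equation}
Put $a(v,w)=(\nabla v,\nabla w)$, and let $y_f,y_u\in H_0^1(\Omega)$ be the weak solutions of $-\Delta y_f=f$ and $-\Delta y_u=u$. The control is measured by $\|u\|_{H^{-1}(\Omega)}^2=a(y_u,y_u)$. So \eqref{OCP} is a coercive quadratic minimization problem for $y_u$ over the nonempty closed convex set $K^0=\{v\in H_0^1(\Omega):v\le y_b-y_f\}$. Its unique minimizer $y_u\in K^0$ is characterized by
\begin{equation}\label{VIu}
\alpha a(y_u,v-y_u)+(y_u,v-y_u)\ge(y_d-y_f,v-y_u)\quad\forall v\in K^0.
\end{equation}

We prefer to work with $y=y_u+y_f$. Set
\[
b(v,w):=\alpha a(v,w)+(v,w),\qquad \|v\|_b^2:=b(v,v),\qquad F(v):=(y_d,v)+\alpha a(y_f,v).
\]
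The norm $\|\cdot\|_b$ is equivalent to $\|\cdot\|_{1,\Omega}$. After a translation by $y_f$, \eqref{VIu} says that $y$ belongs to $K:=\{v\in H_0^1(\Omega):v\le y_b\}$ and that
\begin{equation}\label{VI}
b(y,v-y)\ge F(v-y)\quad\forall v\in K.
\end{equation}
The \emph{residual of the obstacle} is the functional
\begin{equation}\label{R}
R(v):=F(v)-b(y_b,v)=(y_d-y_b+\alpha\Delta y_b,v)+\alpha a(y_f,v),\qquad v\in H_0^1(\Omega).
\end{equation}

We recall the rule for positive parts (cf.\ \cite[Chapter II]{KS}). If $w\in H^1(\Omega)$ and $w\le0$ on $\Gamma$, then $w^+\in H_0^1(\Omega)$ and $\nabla w^+=\chi_{\{w>0\}}\nabla w$. In particular,
\begin{equation}\label{trunc}
b(w,w^+)=\|w^+\|_b^2.
\end{equation}

\section{Finite element approximation and convergence analysis}

\subsection{The discrete problem}
Consider a shape regular family of conforming simplicial meshes $\mathcal{T}_h$ of $\Omega$, with $h_T=\operatorname{diam}T$ and $h=\max_Th_T$. Let $V_h$ be the space of continuous piecewise linear functions, $V_h^0=V_h\cap H_0^1(\Omega)$, and $I_h$ the Lagrange interpolation operator. As in the proof of \cite[Theorem 4.1]{GongTan}, the discrete bound is $y_{b,h}=I_hy_b$.

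The method of \cite{GongTan} first computes $y_{f,h}\in V_h^0$ with $a(y_{f,h},v_h)=a(y_f,v_h)$ for all $v_h\in V_h^0$. It then finds $y_{u,h}$ in $K_h^0=\{v_h\in V_h^0:v_h\le y_{b,h}-y_{f,h}\}$ such that
\begin{equation}\label{VIuh}
\alpha a(y_{u,h},v_h-y_{u,h})+(y_{u,h},v_h-y_{u,h})\ge(y_d-y_{f,h},v_h-y_{u,h})\quad\forall v_h\in K_h^0.
\end{equation}
Translate by $y_{f,h}$ and use its defining equation. Then $y_h=y_{u,h}+y_{f,h}$ belongs to $K_h:=\{v_h\in V_h^0:v_h\le y_{b,h}\}$ and satisfies
\begin{equation}\label{VIh}
b(y_h,v_h-y_h)\ge F(v_h-y_h)\quad\forall v_h\in K_h,
\end{equation}
with the same $F$ as in \eqref{VI}.

\subsection{An error inequality without the multiplier}
The next lemma is the main step.

\begin{Lemma}\label{lem:basic}
Let $v_h\in K_h$ and $r:=(y+y_h-v_h-y_b)^+$. Then $r\in H_0^1(\Omega)$,
\begin{equation}\label{rsmall}
0\le r\le|y-v_h|+|y_b-y_{b,h}|\quad\text{a.e. in }\Omega,
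\end{equation}
and
\begin{equation}\label{basic}
\|y-y_h\|_b^2+\|r\|_b^2\le\|y-v_h\|_b^2+2R(r).
\end{equation}
\end{Lemma}

\begin{proof}
We have $r\in H_0^1(\Omega)$ because $y_b\ge0$ on $\Gamma$, and \eqref{rsmall} holds because $y_h\le y_{b,h}$. Put $e=y_h-v_h$. Test \eqref{VI} with $y+e-r=\min\{y+e,y_b\}\in K$ and add \eqref{VIh}. Since $b(y+e-y_b,r)=\|r\|_b^2$ by \eqref{trunc}, this gives
\[
b(y_h-y,e)\le F(r)-b(y,r)=R(r)+b(e,r)-\|r\|_b^2\le R(r)+\tfrac12\|e\|_b^2-\tfrac12\|r\|_b^2.
\]
The left-hand side equals $\frac12\big(\|y-y_h\|_b^2+\|e\|_b^2-\|y-v_h\|_b^2\big)$, and \eqref{basic} follows.
\end{proof}

\subsection{Admissible approximation of the state}
We now choose $v_h$. Define
\[
\|v\|_h^2:=\sum_{T\in\mathcal{T}_h}\big(h_T^{-2}\|v\|_{0,T}^2+\|\nabla v\|_{0,T}^2\big),
\]
so that $\|v\|_{0,\Omega}\le h\|v\|_h$ and $\|v\|_b\le C\|v\|_h$. We use two standard interpolation estimates, neither of which involves a constraint. For $0<\beta\le1$,
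\begin{align}
\|v-I_hv\|_h&\le Ch^\beta\|v\|_{1+\beta,\Omega}&&\text{if }v\in H^{1+\beta}(\Omega)\text{ and }1+\beta>d/2,\label{Lag}\\
\|v-S_hv\|_h&\le Ch^\beta\|v\|_{1+\beta,\Omega}&&\text{if }v\in H^{1+\beta}(\Omega)\cap H_0^1(\Omega),\label{SZ}
\end{align}
where $S_h:H_0^1(\Omega)\to V_h^0$ is a quasi-interpolation operator. See \cite{DupontScott} for \eqref{Lag}, and \cite{ScottZhang} or \cite[Theorem 6.4]{ErnGuermond} for \eqref{SZ}. By \eqref{data} and \eqref{Lag},
\begin{equation}\label{ybh}
y_{b,h}\ge0\ \text{ on }\Gamma,\qquad \|y_b-y_{b,h}\|_h\le Ch\|y_b\|_{2,\Omega}.
\end{equation}

\begin{Lemma}\label{lem:approx}
If $y\in K\cap H^{1+\beta}(\Omega)$ with $0<\beta\le1$, then there is $v_h\in K_h$ such that
\[
\|y-v_h\|_h\le Ch^\beta(\|y\|_{1+\beta,\Omega}+\|y_b\|_{2,\Omega}).
\]
\end{Lemma}

\begin{proof}
If $1+\beta>d/2$, take $v_h=I_hy$. The following construction works in all cases, but it is needed only for $d=3$, $\beta\le1/2$.

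Put $w=y-y_b\le0$ and $w_h=S_hy-y_{b,h}$. We lower $S_hy$ to the bound at the nodes where it is too large:
\[
v_h:=S_hy-\sum_zw_h(z)^+\varphi_z.
\]
Here $z$ runs over the interior nodes and $\varphi_z$ is the nodal basis function, with support $\omega_z$. Then $v_h\le y_{b,h}$ at every node, so $v_h\in K_h$.

Let $B_z$ be the open ball with centre $z$ and radius $\rho_z=\frac12\operatorname{dist}(z,\partial\omega_z)$. These balls are disjoint. By shape regularity, $\rho_z$ is comparable to $h_T$ for $T\subset\omega_z$, and $\|\varphi_z\|_h\le C\rho_z^{d/2-1}$. Since $w_h$ is affine on each element containing $z$, we have $w_h(z)=w_h(x)-\nabla w_h(x)\cdot(x-z)$ for a.e.\ $x\in B_z$. Average this over $B_z$, and use $w\le0$ and $\int_{B_z}(x-z)\,dx=0$. With $m_z$ the mean of $\nabla w$ over $B_z$, we get
\[
w_h(z)\le\frac1{|B_z|}\int_{B_z}\big[(w_h-w)-(\nabla w_h-m_z)\cdot(x-z)\big]\,dx.
\]
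The Cauchy--Schwarz inequality and the Poincar\'e inequality $\|\nabla w-m_z\|_{0,B_z}\le C\rho_z^\beta|\nabla w|_{\beta,B_z}$ now give
\[
\|w_h(z)^+\varphi_z\|_h\le C\big(\rho_z^{-1}\|w-w_h\|_{0,B_z}+\|\nabla(w-w_h)\|_{0,B_z}+h^\beta|\nabla w|_{\beta,B_z}\big).
\]
Square and sum over $z$. Each element lies in at most $d+1$ of the sets $\omega_z$, so
\[
\|S_hy-v_h\|_h\le C\big(\|w-w_h\|_h+h^\beta\|w\|_{1+\beta,\Omega}\big).
\]
As $w-w_h=(y-S_hy)-(y_b-y_{b,h})$, the claim follows from \eqref{SZ} and \eqref{ybh}.
\end{proof}

\subsection{The a priori error estimate}

\begin{Theorem}\label{thm:main}
Assume \eqref{data}. Let $y=y_u+y_f$ and $y_h=y_{u,h}+y_{f,h}$ be given by \eqref{VIu} and \eqref{VIuh}, and suppose that $y\in H^{1+\beta}(\Omega)$ with $0<\beta\le1$.
\begin{enumerate}[\rm(i)]
\item If $f\in L^2(\Omega)$, then
\[
\|y-y_h\|_{1,\Omega}\le Ch^\beta\big(\|y\|_{1+\beta,\Omega}+\|y_b\|_{2,\Omega}+\|y_d\|_{0,\Omega}+\|f\|_{0,\Omega}\big).
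\]
\item If $y_f\in H^{1+\beta}(\Omega)$, then
\[
\|y-y_h\|_{1,\Omega}\le Ch^\beta\big(\|y\|_{1+\beta,\Omega}+\|y_b\|_{2,\Omega}+\|y_d\|_{0,\Omega}+\|y_f\|_{1+\beta,\Omega}\big).
\]
\end{enumerate}
In particular, if $y_b>0$, then \eqref{GT1} and \eqref{GT2} hold with $C_*$ independent of $h$.
\end{Theorem}

\begin{proof}
In either case let $M$ be the sum of norms on the right-hand side. Take $v_h$ from Lemma \ref{lem:approx} and $r$ from Lemma \ref{lem:basic}. By \eqref{rsmall}, \eqref{ybh} and $h\le\operatorname{diam}\Omega$,
\[
\|y-v_h\|_b\le Ch^\beta M,\qquad\|r\|_{0,\Omega}\le Ch^{1+\beta}M.
\]
In view of \eqref{basic}, it is enough to show that $R(r)\le Ch^{2\beta}M^2+\frac12\|r\|_b^2$.

(i) Here $a(y_f,r)=(f,r)$, so \eqref{R} gives $R(r)\le CM\|r\|_{0,\Omega}\le Ch^{2\beta}M^2$.

(ii) Apply a bounded extension operator $H^{1+\beta}(\Omega)\to H^{1+\beta}(\mathbb{R}^d)$ to $y_f$, discard the Fourier frequencies $|\xi|>1/h$, and call the resulting smooth function $g$. By Plancherel's theorem,
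\[
\|\nabla(y_f-g)\|_{0,\Omega}\le Ch^\beta M,\qquad\|\Delta g\|_{0,\Omega}\le Ch^{\beta-1}M.
\]
Hence, by \eqref{R},
\begin{align*}
R(r)&=(y_d-y_b+\alpha\Delta y_b-\alpha\Delta g,r)+\alpha a(y_f-g,r)\\
&\le Ch^{\beta-1}M\|r\|_{0,\Omega}+Ch^\beta M\|r\|_b\le Ch^{2\beta}M^2+\tfrac12\|r\|_b^2.
\end{align*}

Finally, if $y_u,y_f\in H^{1+\beta}(\Omega)$, then (ii) applies. Since $h^\beta\le Ch^{\beta/2}$, it yields \eqref{GT1} and \eqref{GT2} with $C_*=C\big(1+(\|y_d\|_{0,\Omega}+\|y_f\|_{1+\beta,\Omega})/\|y_b\|_{2,\Omega}\big)$.
\end{proof}

The two remarks below are not needed for the proof.

\begin{Remark}
With the second construction in Lemma \ref{lem:approx}, the only properties of $y_{b,h}\in V_h$ that we use are those in \eqref{ybh}. On quasi-uniform meshes the theorem therefore also holds for the $L^2$-projection of $y_b$, the other choice mentioned in \cite{GongTan}, provided this projection is nonnegative on $\Gamma$. If it is not, $K_h$ is empty.
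\end{Remark}

\begin{Remark}\label{rem:constant}
In general, $C_*$ cannot be chosen independently of $y_d$ in either \eqref{GT1} or \eqref{GT2}. Take $\Omega=(0,1)^3$ with uniform meshes, $f=0$ and $y_b=1$. Let $y\in K\cap H^2(\Omega)$ and $A=\{y=1\}$. For every $t>0$, this $y$ solves \eqref{VI} with $y_d=-\alpha\Delta y+y+t\chi_A$. Let $v_h\in K_h$ equal $1$ at all interior nodes. Then $v_h\ge y_h$, and \eqref{VIh} gives
\[
t\int_A(v_h-y_h)\,dx\le b(y_h-y,v_h-y_h)\le\tfrac14\|v_h-y\|_b^2.
\]
So, as $t\to\infty$, $y_h\to v_h$ on every element that meets $A$ in a set of positive measure. Suppose now that $C_*$ does not depend on $y_d$.

For \eqref{GT1} with $\beta<1/2$, let $y$ be a sum of rescaled smooth bumps of radius $\delta$, one at each interior node and equal to $1$ near it. Then $\|y\|_{1+\beta,\Omega}\to0$ as $\delta\to0$. Letting $t\to\infty$ and then $\delta\to0$ gives $\|v_h\|_{1,\Omega}\le C_*h^{\beta/2}$, which is false for small $h$.

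For \eqref{GT2}, let $D_h$ be the union of the elements with a face on $\Gamma$, and let $U=\prod_{i}\sin\pi x_i$. Cut $U$ off smoothly at scale $\delta$ to obtain $U_\delta\ge0$ vanishing near the barycentres of these faces. Since $U=0$ on $\Gamma$, we have $\|U-U_\delta\|_{2,\Omega}^2=O(\delta)$ for fixed $h$. Choose $\zeta\in C_0^\infty(\Omega)$ with $\zeta\le1$ and with $\zeta=1$ on a ball in $T\cap\{U_\delta=0\}$ for each $T\subset D_h$. Take $y=\zeta-sU_\delta$ with $s>0$. Let $t\to\infty$, divide by $s$, and let $s\to\infty$ and then $\delta\to0$. This gives $\|\nabla U\|_{0,D_h}\le C_*h\|U\|_{2,\Omega}$, which is false for small $h$ because the left-hand side is of exact order $h^{1/2}$.
\end{Remark}

\section{Concluding Remarks}

The error estimate of \cite{GongTan} follows from inequality \eqref{basic} and an admissible interpolant, and it holds with order $h^\beta$ whenever $y_u,y_f\in H^{1+\beta}(\Omega)$ and \eqref{data} is satisfied. The proof relies on the fact that truncation at $y_b$ produces an admissible state. This fails for the boundary control problems in \cite{GongTan}, whose states must also satisfy the differential equation in $\Omega$, and we make no claim about those problems or about gradient constraints.

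\begin{thebibliography}{99}

\bibitem{AAP} J.~A. Almonacid, H. Antil and F. P\'erez, Duality framework for the double obstacle problem: analysis and numerics, arXiv:2612.23432, 2026.

\bibitem{BHR} F. Brezzi, W.~W. Hager and P.-A. Raviart, Error estimates for the finite element solution of variational inequalities. Part I. Primal theory, Numer. Math., 28 (1977), 431--443.

\bibitem{ChenNochetto} Z. Chen and R.~H. Nochetto, Residual type a posteriori error estimates for elliptic obstacle problems, Numer. Math., 84 (2000), 527--548.

\bibitem{ChristofHaubner} C. Christof and C. Haubner, Finite element error estimates in non-energy norms for the two-dimensional scalar Signorini problem, Numer. Math., 145 (2020), 513--551.

\bibitem{DupontScott} T. Dupont and R. Scott, Polynomial approximation of functions in Sobolev spaces, Math. Comp., 34 (1980), 441--463.

\bibitem{ErnGuermond} A. Ern and J.-L. Guermond, Finite element quasi-interpolation and best approximation, ESAIM Math. Model. Numer. Anal., 51 (2017), 1367--1385.

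\bibitem{Falk} R.~S. Falk, Error estimates for the approximation of a class of variational inequalities, Math. Comp., 28 (1974), 963--971.

\bibitem{GLS} P. Gangl, R. L\"oscher and O. Steinbach, Regularization and finite element error estimates for elliptic distributed optimal control problems with energy regularization and state or control constraints, arXiv:2306.15316, 2023.

\bibitem{GongTan} W. Gong and Z. Tan, A new finite element method for elliptic optimal control problems with pointwise state constraints in energy spaces, arXiv:2306.03246, 2023.

\bibitem{KS} D. Kinderlehrer and G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, New York, 1980.

\bibitem{MoscoStrang} U. Mosco and G. Strang, One-sided approximation and variational inequalities, Bull. Amer. Math. Soc., 80 (1974), 308--312.

\bibitem{NOS} R.~H. Nochetto, E. Ot\'arola and A.~J. Salgado, Convergence rates for the classical, thin and fractional elliptic obstacle problems, arXiv:1410.2184, 2014.

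\bibitem{ScottZhang} L.~R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp., 54 (1990), 483--493.

\bibitem{TSFO} G. Tran, H. Schaeffer, W.~M. Feldman and S.~J. Osher, An $L^1$ penalty method for general obstacle problems, arXiv:1404.1370, 2014.

\end{thebibliography}
\end{document}
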